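# Exact regret constants for multi-armed bandits with a skewed predictor

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multi-armed bandit problem with episode context, a predictor assigns weights $M_i$, summing to 1, to $K$ arms with payoffs in $[0,1]$. The agent then plays $n$ trials without being told $n$. Rosin's PUCB algorithm has regret at most $17\sqrt{n\log n}/M_*$ to any arm $*$. We determine the best possible bound, including its constant, when first $n\to\infty$ and then the predictor becomes increasingly skewed. Let

$$\gamma=\max_{x>0}\frac{1-(1+x)e^{-x}}{x}=0.2984\ldots$$

If $M_1$ is the largest weight and all other weights are $o(M_1(1-M_1))$, the best bound of the form $c\sqrt n/M_*$ has $c=(\frac12+o(1))\sqrt{\gamma M_1(1-M_1)}$. If arm $i$ is known to be optimal with probability $P_i$, and the overlap of $\boldsymbol P$ with its normalized square root tends to zero, the minimax regret is $(\sqrt\gamma+o(1))\sqrt n\sum_i\sqrt{P_i}$. For every fixed $K\ge2$ and $0<a<\frac12$, we also find the exact asymptotic tradeoff between regret of order $n^a$ to one arm and regret of order $n^{1-a}$ to the rest. The lower bounds hold for every policy that is not told $n$. The upper bounds come from a deterministic policy built from three copies of the AlphaZero selection rule.

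**Keywords** Multi-armed bandits · Episode context · Lower bounds · PUCB · PUCT · Pareto regret frontier

## 1 Introduction

An agent facing a stochastic multi-armed bandit repeatedly chooses one of $K$ arms and observes a random payoff from that arm alone. Its regret to an arm is the expected payoff it loses by not choosing that arm throughout. UCB1 [1] treats the arms alike and has worst-case regret $O(\sqrt{Kn\log n})$ over $n$ trials.

In computer Go, $K$ is large, but the board position says much about which moves deserve attention. Rosin [9] modelled this with a predictor that turns the context of an episode into arm weights $M_i$. His PUCB algorithm has regret at most $17\sqrt{n\log n}/M_*$ to any arm $*$. When arm $i$ is optimal with probability $P_i$ and $n>400K^2$, a variant has expected regret at most $17\sqrt{n\log n}\sum_i\sqrt{P_i}$. In his model, the agent learns $n$ only when the episode ends.

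The closest subsequent work is by Lattimore [6], who characterized the achievable vectors of worst-case regrets up to constant factors. Roughly, regrets $B_1,\dots,B_K$ to the $K$ arms are achievable exactly when $B_i\gtrsim\min(n,\sum_{j\ne i}n/B_j)$ for all $i$. His algorithm is told $n$, and his lower bound uses Gaussian payoffs. The two bounds differ by a factor of about 2000 in each coordinate, and he asked whether the constants can be determined asymptotically. Liu and Li [7] studied related tradeoffs for Thompson sampling.

Game-playing programs have meanwhile adopted a heuristic descendant of PUCB, usually called PUCT [10]. Its exploration bonus is inversely proportional to the number of pulls. Grill et al. [5] related this rule to regularized policy optimization, and Orseau and Munos [8] proved that it can be extremely slow on deep trees. Simchi-Levi, Zheng and Zhu [11] used bonuses of a similar shape, without a predictor, to obtain $O(\sqrt{Kn\log n})$ regret with light tails.

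In this paper we find the exact constants in Rosin's model for long episodes and skewed predictors. This answers Lattimore's question for payoffs in $[0,1]$ and hidden $n$, in the unbalanced regimes specified in Section 3. To our knowledge, only the order of growth was previously known in these regimes.

**Goals and outline of paper** We seek upper and lower bounds whose ratio tends to 1. Both rest on one exchange rate. Suppose a policy will lose at most $b$ on an arm when that arm is worse than the preferred arm. If the arm is instead better by $\epsilon$, the policy overlooks it with probability about $e^{-8\epsilon b}$ at best.

Section 2.2 turns this into a lower bound. Section 2.3 shows that PUCT achieves the same rate when only one arm beats the preferred arm. Section 2.4 presents a policy, RPUCT, that removes this restriction. Section 3 derives the optimal constants, which are our main results (Theorems 4–6). Section 4 gives examples.

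## 2 Multi-armed bandit episodes

### 2.1 Definitions

An episode has payoff distributions $\mathbf D=(D_1,\dots,D_K)$ on $[0,1]$, with unknown means $\mu_i$. On trial $t$ the agent pulls arm $i_t$ and receives an independent draw from $D_{i_t}$. A *policy* may use the predictor's output and may randomize, but is not told $n$. Its regret to arm $*$ is

$$R_*(n;\mathbf D)=n\mu_*-E\sum_{t=1}^n\mu_{i_t}.$$

Let $\bar R_*(n)$ be the supremum of this over all $\mathbf D$. Let $R^\circ_*(n)\le\bar R_*(n)$ be the supremum over Bernoulli $\mathbf D$ in which $*$ is the unique optimal arm. In both cases the worst $\mathbf D$ may depend on $n$. We prove upper bounds for $\bar R$ and lower bounds for $R^\circ$. Write

$$\rho_i=\limsup_{n\to\infty}\bar R_i(n)/\sqrt n .$$

For $0<a\le\frac12$, define

$$\kappa_a=\frac18\max_{x>0}\;x\int_0^1e^{-xs^a}\,ds. \tag{1}$$

The maximum exists because the expression tends to 0 at both ends of the range. Evaluating the integral gives $\kappa_{1/2}=\gamma/4$. The maximizer in that case is $x=1.793\ldots$, the positive root of $e^x=1+x+x^2$.

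Logarithms are natural, and $y_+=\max(y,0)$. The function $\phi(p)=p\log(e/p)$, with $\phi(0)=0$, is increasing and concave on $[0,1]$.

### 2.2 A lower bound for all policies

Let $J$ be a nonempty proper subset of the arms. Call $\mathbf D$ *null* if it is Bernoulli, with means equal to $\frac12$ outside $J$ and less than $\frac12$ in $J$. Given a policy, let $\beta(t)$ be the supremum over null $\mathbf D$ of its regret to an optimal arm after $t$ trials.

For fixed $t$, regret is a polynomial in the Bernoulli means. Raising the mean of one arm outside $J$ by an arbitrarily small amount therefore shows that

$$\beta(t)\le R_h^\circ(t)\qquad\text{for all }h\notin J. \tag{2}$$

**Theorem 1** *Let $0<a\le\frac12$ and $C>0$, and let $\boldsymbol q$ be a probability vector on $J$ with positive entries. Every policy with $\limsup_t\beta(t)/t^a\le C$ satisfies*

$$\liminf_{n\to\infty}\frac1{n^{1-a}}\sum_{j\in J}q_j^2R^\circ_j(n)\;\ge\;
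\begin{cases}\kappa_a/C & \text{if } a<\frac12,\\[2pt] \big(\gamma-\phi(\max_jq_j)\big)/(4C)&\text{if } a=\frac12.\end{cases}$$

**Outline of proof** We reflect one arm's mean about $\frac12$, as in Lattimore's construction [6], and change measure separately at each trial, as in [2]. The usual testing inequality would lose a factor of 2. We avoid this loss by using the fact that a typical arm of $J$ is rarely pulled in the null episode. Because $n$ is hidden, exploration up to trial $t$ is limited by $\beta(t)$, which produces the integral in (1).

*Proof* Let $x$ attain the maximum in (1), and set

$$\epsilon_j=\frac{x}{8Cq_jn^a}\qquad(j\in J).$$

Take $n$ large enough that every $\epsilon_j<\frac12$. Let $\Pr_0$ refer to the null episode with means $\frac12-\epsilon_j$ on $J$. Let $\Pr_j$ refer to the same episode with the mean of arm $j$ changed to $\frac12+\epsilon_j$.

Let $n_j(t)$ be the expected number of pulls of $j$ in the first $t$ trials under $\Pr_0$. Then $\sum_j\epsilon_jn_j(t)\le\beta(t)$.

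Consider the history up to and including the choice of $i_t$. By the chain rule (see [4]), the Kullback–Leibler divergence of its law under $\Pr_0$ from its law under $\Pr_j$ is at most $d_jn_j(t)$, where

$$d_j=2\epsilon_j\log\frac{1+2\epsilon_j}{1-2\epsilon_j}=(1+o(1))\,8\epsilon_j^2 .$$

Put $p=p_{t,j}=\Pr_0(i_t=j)$ and $p'=\Pr_j(i_t\ne j)$. We claim that

$$p'\ge e^{-d_jn_j(t)}-\phi(p). \tag{3}$$

If $p=0$, then $p'=1$, because the two laws are equivalent. Otherwise let $f=p$ on the event $i_t=j$, and $f=1$ off it. The Donsker–Varadhan inequality $E_0\log f\le\mathrm{KL}+\log E_jf$ gives

$$p\log p\le d_jn_j(t)+\log(p+p').$$

Hence $p+p'\ge e^{-d_jn_j(t)}(1+p\log p)\ge e^{-d_jn_j(t)}+p\log p$, which is (3).

Under $\Pr_j$, each pull of another arm costs at least $\epsilon_j$. Since $q_j^2\epsilon_j=q_jx/(8Cn^a)$, summing (3) gives

$$\frac1{n^{1-a}}\sum_jq_j^2R_j^\circ(n)\ge\frac{x}{8C}\cdot\frac1n\sum_{t=1}^n\sum_jq_j\Big(e^{-d_jn_j(t)}-\phi(p_{t,j})\Big). \tag{4}$$

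By Jensen's inequality, uniformly in $t\le n$,

$$\sum_jq_je^{-d_jn_j(t)}\ge\exp\Big(-\sum_jq_jd_jn_j(t)\Big)\ge\exp\Big(-(1+o(1))\frac{x\beta(t)}{Cn^a}\Big).$$

For every $C'>C$ we have $\beta(t)\le C't^a+O(1)$. So the average of the right side over $t\le n$ has lower limit at least $\int_0^1e^{-xs^a}ds$. In the limit, these terms contribute at least $\kappa_a/C$ to (4).

By concavity, the remaining terms subtract at most $\frac{x}{8C}\phi(\bar p)$, where $\bar p=\sum_jq_jn_j(n)/n$. If $a<\frac12$, then

$$\bar p\le\frac{\beta(n)}{n\min_j\epsilon_j}=O(n^{2a-1})\to0 .$$

If $a=\frac12$, use $\bar p\le\max_jq_j$ and $x<2$. □

### 2.3 Multi-armed bandit policy PUCT

A *schedule* is a positive nondecreasing function on the positive integers. Figure 1 defines PUCT with one schedule $b_i$ per arm. Up to the convention for counting trials, the rule of [10] is the case $b_i(t)=cM_i\sqrt t$.

> On trial $t$, choose an arm with the largest index
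> $$V_{t,i}=x(t,i)+\frac{b_i(t)}{1+s_{t,i}} .$$
> Here $s_{t,i}$ counts the earlier pulls of $i$, and $x(t,i)$ is their average payoff, or 0 if there are none. Ties go to the lowest-numbered arm.

**Fig. 1** Multi-armed bandit policy PUCT

**Theorem 2** *Use PUCT with $b_i(t)=w_i\sqrt t$, where all $w_i>0$.*

*(a) For every $n$ and every arm $*$, $\bar R_*(n)\le\big(2\sum_{i\ne*}w_i+\frac9{4w_*}\big)\sqrt n$. With $w_i=M_i$ and $\sum_iM_i=1$, this is at most $2.75\sqrt n/M_*$.*

*(b) For every arm $*$, $\rho_*\le\sum_{i\ne*}w_i+\frac1{4w_*}$.*

*(c) Uniformly over all $\mathbf D$ in which $*$ is optimal and $h$ is a best arm among the rest,*

$$\frac{R_*(n;\mathbf D)}{\sqrt n}\le\left(\sqrt{\frac{\gamma}{4w_*}}+\sqrt{\sum_iw_i+\frac1{4w_h}}\right)^2+o(1).$$

**Outline of proof** We attach to each arm a nondecreasing random floor under its index.

- The floor is rarely far below the arm's mean (Lemma 1). This is the classical calculation for a sequential test with a linear boundary [12].
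- On every sample path, the pulls of arm $i$ earn the floor of any other arm, less a total of about $b_i$ (Lemmas 2 and 3).

The lemmas allow general schedules so that Section 2.4 can reuse them.

**Notation** Draw an infinite payoff sequence for each arm in advance. Let $X(i,s)$ be the average of the first $s$ payoffs of arm $i$, with $X(i,0)=0$. The *floor* of arm $i$ is

$$L_i(t)=\min\Big\{\mu_i,\ \inf_{t'\ge t}\ \min_{0\le s<t'}\Big(X(i,s)+\frac{b_i(t')}{1+s}\Big)\Big\}.$$

It is nondecreasing in $t$, lies in $[0,\mu_i]$, and satisfies $L_i(t)\le V_{t,i}$. Put $\xi_i(t)=\mu_i-L_i(t)$.

Let $\Xi_n(b)$ be the supremum of $\sum_{t\le n}E\,\xi_i(t)$ over all payoff distributions for an arm with schedule $b$. Increasing the schedule cannot increase $\Xi_n$. Also define

$$\Psi_n(b)=\sup_{0<\epsilon\le1}\ \epsilon\sum_{t=1}^ne^{-8\epsilon(b(t)-1)_+}.$$

Finally, put $\tilde b_i(t)=b_i(t)+\min(1,b_i(t))$, with $\tilde b_i(0)=0$.

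**Lemma 1**

*(i) For every $\epsilon>0$, $\Pr(\xi_i(t)>\epsilon)\le e^{-8\epsilon(b_i(t)-1)_+}$.*

*(ii) If $b(t)=wt^a$ with $0<a\le\frac12$, then*

$$\Psi_n(b)\le\Big(\frac{\kappa_a}w+o(1)\Big)n^{1-a},\qquad\Xi_n(b)\le\Big(\frac1{4w}+o(1)\Big)n^{1-a}.$$

*For $a=\frac12$, we also have $\Xi_n(b)\le9\sqrt n/(4w)$ for all $n$.*

*(iii) If $b(t)=t^g$ with $g>\frac12$, then $\Xi_n(b)=O(1)$.*

*Proof* (i) We may assume $b=b_i(t)>1$. Write $S_s=sX(i,s)$. If $\xi_i(t)>\epsilon$, then for some $s\ge0$,

$$\frac{S_s+b}{1+s}\le X(i,s)+\frac b{1+s}<\mu_i-\epsilon .$$

This implies $s\mu_i-S_s-s\epsilon>b-1$. By Hoeffding's lemma, $\exp\big(8\epsilon(s\mu_i-S_s-s\epsilon)\big)$ is a supermartingale in $s$ starting at 1. Ville's maximal inequality gives the claim.

(ii) Fix $0<w'<w$. Beyond some $t_0$ we have $b(t)-1\ge w't^a$. Substituting $x=8\epsilon w'n^a$ gives

$$\Psi_n(b)\le t_0+\sup_{\epsilon>0}\epsilon\int_0^ne^{-8\epsilon w't^a}dt=t_0+\frac{\kappa_an^{1-a}}{w'} .$$

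Integrating (i) over $\epsilon$ gives $E\,\xi_i(t)\le1/(8(b(t)-1))$ when $b(t)>1$. Summing over $t$, and using $8(1-a)\ge4$, gives the asymptotic bound on $\Xi_n$.

Since also $\xi_i(t)\le1$, we always have $E\,\xi_i(t)\le9/(8b(t))$. The last claim follows from $\sum_{t\le n}t^{-1/2}\le2\sqrt n$.

(iii) As in (i), $\xi_i(t)>0$ requires $s\mu_i-S_s>u^g-1$ for some $u\ge t$ and $1\le s<u$. Hoeffding's inequality and a union bound give

$$\Xi_n(b)\le\sum_{u\ge1}u^2e^{-2(u^g-1)^2/u}<\infty .\qquad\square$$

**Lemma 2** *Let $\ell_1\le\dots\le\ell_k$ satisfy $\ell_t\le\min(1,\max_iV_{t,i})$, and let $Y_t$ be the payoff on trial $t$. On every sample path, every arm $i$ satisfies*

$$\sum_{t\le k:\ i_t=i}(\ell_t-Y_t)\le\tilde b_i(k).$$

*Proof* There is nothing to prove if $i$ is never pulled. Otherwise let its pulls be at $t_0<\dots<t_s$. Its index at $t_0$ is $b_i(t_0)$, so $\ell_{t_0}\le\min(1,b_i(k))$.

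At $t_s$, its index $X(i,s)+b_i(t_s)/(1+s)$ is at least $\ell_{t_s}$. Hence

$$\ell_{t_1}+\dots+\ell_{t_s}\le s\,\ell_{t_s}\le sX(i,s)+b_i(k).$$

The total payoff from arm $i$ is at least $sX(i,s)$. □

The next lemma allows a run of PUCT to receive only some of the trials. The run keeps its own statistics, and $t$ counts its own steps.

**Lemma 3** *Suppose a run of PUCT receives $k$ of the first $n$ trials, each assignment being determined by earlier trials. Let $h$ and $*$ be arms of the run, and let $I$ be a set of its arms. Then*

$$E\sum_{t\le k:\ i_t\in I}\Big(\mu_h-\mu_{i_t}+(L_*(t)-\mu_h)_+\Big)\le E\sum_{i\in I}\tilde b_i(k)+\Xi_n(b_h). \tag{5}$$

*In particular,*

$$E\sum_{t\le k}(\mu_h-\mu_{i_t})_+\le E\sum_{i\ne h}\tilde b_i(k)+\Xi_n(b_h). \tag{6}$$

*Proof* Apply Lemma 2 to

$$\ell_t=\max(L_h(t),L_*(t))\ge\mu_h-\xi_h(t)+(L_*(t)-\mu_h)_+ ,$$

and sum over $i\in I$. Whether a trial goes to this run, and which arm it pulls, are decided before its payoff is seen. So $Y_t$ may be replaced by $\mu_{i_t}$ in expectation, which gives (5). For (6), take $*=h$ and $I=\{i:\mu_i<\mu_h\}$. □

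*Proof of Theorem 2* Parts (a) and (b) follow from (6) with $h=*$ and Lemma 1(ii). Use $\tilde b_i\le2b_i$ for (a), and $\tilde b_i\le b_i+1$ for (b). The constant 2.75 comes from $2M_*(1-M_*)\le\frac12$.

For (c), let $\epsilon=\mu_*-\mu_h$ and fix $0<\delta<1$. Let $\sigma$ count the trials $t\le n$ with $\xi_*(t)>(1-\delta)\epsilon$. These trials form an initial segment, so $L_*(t)-\mu_h\ge\delta\epsilon$ for $\sigma<t\le n$. Lemma 1(i) gives

$$\epsilon E\sigma\le\Psi_n(b_*)/(1-\delta).$$

A pull of $i\ne*$ costs $\epsilon+(\mu_h-\mu_i)$, and both terms are nonnegative. Applying (5) with $I=\{i:i\ne*\}$ therefore gives

$$R_*(n;\mathbf D)\le\frac{\Psi_n(b_*)}{1-\delta}+\frac1\delta\Big(\sum_i\tilde b_i(n)+\Xi_n(b_h)\Big).$$

Now use Lemma 1(ii) and minimize over $\delta$. □

The logarithm that part (a) removes is present in PUCB's actual regret. Suppose $M_1>M_2$. Let arm 2 always pay $\Delta=(1/M_2-1/M_1)\sqrt{\log(n)/n}$, and let all other arms pay 0. For $3\le t\le n$, PUCB's penalty on arm 2 exceeds its penalty on arm 1 by at least $2\Delta$ (see [9, Fig. 1]). It therefore does not pull arm 2 when $s_{t,2}\ge\max(s_{t,1},\frac32\log n)$. For large $n$, its regret is at least $(n/2-2)\Delta=\Omega(\sqrt{n\log n})$.

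### 2.4 Multi-armed bandit policy RPUCT

Theorem 2(c) has the constant of Theorem 1 when the runner-up has large weight. If several low-weight arms are good, the term $1/(4w_h)$ spoils the bound. But an agent that finds any one of these arms earns more than it would from the preferred arms. It can spend this surplus on faster exploration.

Figure 2 presents RPUCT ("Reinvesting PUCT"), which does this. Letting gains over a baseline pay for bolder play is an idea found in [3, 13]. Here it must be done with no first-order loss in the regret to any arm.

> The parameters are a nonempty set $H$ of preferred arms, schedules $b_i$ and $\Lambda$, and a number $\theta\ge2$. Keep three copies of PUCT, each with its own statistics and its own step count $r$:
>
> - Copy 0 uses the arms in $H$, with schedules $b_i(2r)$.
> - Copy 1 uses all arms, with schedules $b_i(2r)$.
> - Copy 2 uses all arms, with schedules $\theta b_i(r)$.
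>
> The *lead* is the total payoff of copy 1 minus the total payoff of copy 0. On trial $t$, unless a round is in progress:
>
> - If the lead is at least $\Lambda(t)$, give the trial to copy 2.
> - Otherwise play a *round*: give trial $t$ to copy 0 and trial $t+1$ to copy 1.

**Fig. 2** Multi-armed bandit policy RPUCT

RPUCT is deterministic and uses $O(K)$ arithmetic operations per trial. To state its guarantee, put

$$B(t)=\max_{h\in H}\sum_{i\ne h}b_i(t),\qquad U=\max_{h\in H}\Big(\Xi_n(b_h)+\sum_{i\in H\setminus\{h\}}(b_i(n)+1)\Big),$$

$$T=\Lambda(n)+1+\sum_i(b_i(n)+1)+\max_{h\in H}\Xi_n(b_h).$$

**Theorem 3** *For every $n$, every $0<\eta\le1$, every $h\in H$ and every $*\notin H$, RPUCT satisfies*

$$\bar R_h(n)\le\sum_{j\notin H}b_j(n)+4U+\eta\sqrt n+\max_{t\le n}\big(\theta B(t)-\eta\Lambda(t)\big)_++2K, \tag{7}$$

$$\bar R_*(n)\le\frac{\theta}{\theta-1}\Psi_n(b_*)+\Xi_n(\theta b_*)+4\theta T. \tag{8}$$

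**Outline of proof**

- **Preferred arms:** copy 2 runs only after copy 1 has gained enough to pay for it.
- **Other arms:** once the floor of $*$ in copy 1 rises clearly above the best preferred mean, the lead grows steadily, so few further rounds are played. The wait for that event gives the $\Psi_n$ term. Copy 2 explores faster and adds little regret.

*Proof* Fix $\mathbf D$, and let $h$ be a best arm in $H$. It suffices to prove (7) for this arm.

Let $m\le n/2$ be the number of rounds completed by trial $n$, and let $k$ be the number of trials given to copy 2. If a round starts on trial $n$, we charge 1 for that trial and exclude it below.

Let $i_r^0$ and $i_r^1$ be the arms pulled in round $r$, and put

$$F_0=\sum_{r\le m}(\mu_h-\mu_{i^0_r}),\qquad F_1=\sum_{r\le m}(\mu_h-\mu_{i^1_r})_+,\qquad G=\sum_{r\le m}(\mu_{i^1_r}-\mu_h)_+ .$$

All summands are nonnegative. By (6),

$$EF_0\le U,\qquad EF_1\le U+\sum_{j\notin H}(b_j(n)+1). \tag{9}$$

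The rounds contribute the following amount to the regret to any arm $i$:

$$E\big[2(\mu_i-\mu_h)m+F_0+F_1-G\big]. \tag{10}$$

Let $\Gamma_r$ be the lead after $r$ rounds, and let $\bar\Gamma_r=\sum_{u\le r}(\mu_{i^1_u}-\mu_{i^0_u})$. The differences $\Gamma_r-\bar\Gamma_r$ are values of a martingale with at most $n$ increments, each of conditional variance at most $\frac14$. Hence $E\Gamma_m=E\bar\Gamma_m$. By Doob's $L^2$ inequality, $W=\max_{r\le m}|\Gamma_r-\bar\Gamma_r|$ satisfies $EW\le\sqrt n$.

**Regret to $h$** Suppose $k\ge1$. The last pull of copy 2 occurs on a trial $t\ge k$, when the lead is $\Gamma_r$ for some $r\le m$. So

$$\Lambda(k)\le\Lambda(t)\le\Gamma_r\le G+F_0+W.$$

It follows that

$$\theta B(k)\le\eta(G+F_0+W)+\max_{t\le n}\big(\theta B(t)-\eta\Lambda(t)\big)_+ .$$

The right side is nonnegative, so it also covers the case $k=0$, in which the sum of bonuses in (6) is zero. By (6), copy 2 contributes at most

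$$\eta\,(EG+U+\sqrt n)+\max_{t\le n}\big(\theta B(t)-\eta\Lambda(t)\big)_++(K-1)+U .$$

Add (10) with $i=h$, and add 1 for an unfinished round. The term $-EG$ absorbs $\eta EG$, and (9) gives (7).

**Regret to $*$** Let $\epsilon=\mu_*-\mu_h$. We first show that

$$2\epsilon Em\le\frac\theta{\theta-1}\Psi_n(b_*)+2\theta T. \tag{11}$$

This is immediate if $\epsilon\le0$, so assume $\epsilon>0$. In copy 1, let $\sigma$ count the steps $r\le n/2$ with $\xi_*(r)>(1-1/\theta)\epsilon$. The floors are defined whether or not these steps are played. By Lemma 1(i) and monotonicity of $b_*$,

$$2\epsilon E\sigma\le2\epsilon\sum_{r\le n/2}e^{-8(1-1/\theta)\epsilon(b_*(2r)-1)_+}\le\frac\theta{\theta-1}\Psi_n(b_*).$$

For $\sigma<r\le m$ we have $L_*(r)-\mu_h\ge\epsilon/\theta$. Apply (5) to copy 1, with $I$ the set of all arms:

$$\frac\epsilon\theta E[m-\sigma]\le E[G-F_1]+\sum_i(b_i(n)+1)+\Xi_n(b_h).$$

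A round starts only when the lead is below $\Lambda(n)$, and it raises the lead by at most 1. Thus

$$E[G-F_1]\le E\bar\Gamma_m=E\Gamma_m\le\Lambda(n)+1.$$

So $\epsilon E[m-\sigma]\le\theta T$, which proves (11).

By (9), $1+EF_0+EF_1\le2T\le\theta T$. By (6), applied with $*$ in place of $h$, copy 2 contributes at most $\theta T+\Xi_n(\theta b_*)$. Combining these bounds with (10) and (11) gives (8). □

**Corollary 1** *Given $H$, $\theta\ge2$ and weights $w_i>0$, put*

$$Z=\sum_{j\notin H}w_j,\qquad w_H=\sum_{h\in H}w_h,\qquad Z_0=\max_{h\in H}\Big(w_H-w_h+\frac1{4w_h}\Big).$$

*Use RPUCT with $b_i(t)=w_i\sqrt t$ and $\Lambda(t)=\theta^2(1+Z+Z_0)\sqrt t$. Then for $h\in H$ and $j\notin H$,*

$$\rho_h\le\Big(1+\frac1\theta\Big)Z+5Z_0,\qquad\rho_j\le\Big(1+\frac6\theta\Big)\frac\gamma{4w_j}+8\theta^3(1+Z+Z_0+w_H).$$

*Proof* By Lemma 1(ii),

$$\limsup_n U/\sqrt n\le Z_0,\qquad\limsup_n T/\sqrt n\le2\theta^2(1+Z+Z_0+w_H).$$

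Take $\eta=(Z+Z_0)/(\theta(1+Z+Z_0))$. Since $B(t)\le(Z+Z_0)\sqrt t$, the maximum in (7) vanishes. Also $\eta\le(Z+Z_0)/\theta$, which gives the first bound. The second follows from (8) and Lemma 1(ii), using $\theta/(\theta-1)\le1+2/\theta$ and $1/\gamma<4$. □

## 3 Optimal use of a predictor

### 3.1 Regret proportional to $1/M_*$

Let $K\ge2$, and let the weights $M_1\ge M_2\ge\dots\ge M_K>0$ sum to 1. For long episodes, the best factor that can replace $17\sqrt{\log n}$ in [9, Theorem 1] is

$$c(\boldsymbol M)=\inf_{\text{policies}}\ \max_iM_i\rho_i .$$

Put $\nu=M_2/(M_1(1-M_1))$. This is small when each non-preferred weight is small compared both with $M_1$ and with the total non-preferred weight.

**Theorem 4** *As $\nu\to0$, uniformly in $K$ and $\boldsymbol M$,*

$$c(\boldsymbol M)=\big(1+O(\nu^{1/5})\big)\,\tfrac12\sqrt{\gamma M_1(1-M_1)} .$$

*Proof* Assume $\nu\le1/32$, and write $c_0=\frac12\sqrt{\gamma M_1(1-M_1)}$.

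**Lower bound** Suppose a policy has $\rho_i\le c/M_i$ for all $i$, where $c>0$. Let $J=\{2,\dots,K\}$ and $q_j=M_j/(1-M_1)\le\nu$. By (2), Theorem 1 applies with $C=c/M_1$, so

$$\frac c{1-M_1}=\sum_{j\in J}q_j^2\frac c{M_j}\ge\frac{M_1(\gamma-\phi(\nu))}{4c}.$$

Hence $c^2\ge(1-\phi(\nu)/\gamma)\,c_0^2$.

**Upper bound** Use Corollary 1 with $H=\{1\}$, $\theta=\nu^{-1/5}$, and $w_j=\gamma M_j/(4c_0)$ for $j\ge2$. Then $Z=c_0/M_1$. Set $w_1=\theta/Z$, so that $Z_0=Z/(4\theta)$. We obtain

$$M_1\rho_1\le\Big(1+\frac3\theta\Big)c_0,\qquad M_j\rho_j\le\Big(1+\frac6\theta\Big)c_0+8\theta^3M_2\Big(1+2Z+\frac\theta Z\Big).$$

Now $M_2Z\le\nu c_0$, $M_2/Z\le4\nu c_0/\gamma$, and $1\le Z+1/Z$. So the last term is $O(\theta^4\nu)c_0=O(\nu^{1/5})c_0$. □

Suppose we restrict attention to episodes in which at most one arm is strictly better than arm 1. The lower bound uses only such episodes. By Theorem 2(b) and (c), plain PUCT with the weights $w_i$ above achieves $(1+o(1))c_0$ on them. On this class, the AlphaZero formula with suitable weights already attains the optimal constant.

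### 3.2 Probability distribution over arms

Let $\boldsymbol P$ be a probability vector with positive entries, and let $\alpha\ge1$. Both are known to the agent. The environment chooses a distribution $\boldsymbol Q$ with $Q_i\le\alpha P_i$ for all $i$. It draws $i$ from $\boldsymbol Q$, and then chooses any $\mathbf D$ in which $i$ is optimal. Its choices may depend on $n$. This is the setting of [9, Theorems 5–8], where $\alpha=1$ means that $\boldsymbol P$ is exact.

The *value* of a policy is the upper limit, as $n\to\infty$, of its worst-case expected regret divided by $\sqrt n$. That regret lies between $\max_{\boldsymbol Q}\sum_iQ_iR_i^\circ(n)$ and $\max_{\boldsymbol Q}\sum_iQ_i\bar R_i(n)$. Let $v_\alpha(\boldsymbol P)$ be the infimum of the value over policies. Put

$$S=\sum_i\sqrt{P_i},\qquad M_i=\frac{\sqrt{P_i}}S,\qquad\omega=\sum_i\min(P_i,M_i).$$

The $M_i$ are the weights that Rosin recommends. The overlap $\omega$ is small when most of $S$ comes from arms that together are unlikely to be optimal.

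**Theorem 5** *For every $\boldsymbol P$, $v_\alpha(\boldsymbol P)\le\sqrt\alpha\,S$. For fixed $\alpha$, as $\omega\to0$, uniformly in $K$ and $\boldsymbol P$,*

$$v_\alpha(\boldsymbol P)=\big(1+O(\omega^{1/4})\big)\sqrt{\alpha\gamma}\,\sum_i\sqrt{P_i}.$$

*Proof* For the first claim, use Theorem 2(b) with $w_i=\frac12\sqrt{\alpha P_i}$. The value is at most $\sum_iw_i+\sum_i\alpha P_i/(4w_i)=\sqrt\alpha\,S$.

For the second claim, take $\omega$ small. Let $J=\{j:P_j\le M_j\}$, and let $H$ be its complement. Then $\omega=P(J)+M(H)$, so both sets are nonempty.

Since $P_i=S^2M_i^2$, arm $i$ belongs to $H$ exactly when $M_i>1/S^2$. Therefore

$$1\le|H|\le\omega S^2,\qquad M_j\le1/S^2\le\omega\quad(j\in J).$$

**Lower bound** Put $Q_j=\alpha P_j$ on $J$, and spread the remaining probability over $H$ in proportion to $\boldsymbol P$. This choice is admissible, and $Q(H)\ge1-\alpha\omega$.

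Let $q_j=M_j/M(J)$. Then $q_j\le2\omega$ and $Q_j\ge\alpha(1-\omega)^2S^2q_j^2$.

Given a policy, let $C=\limsup_t\beta(t)/\sqrt t$. If $C=\infty$, the value is infinite by (2). If $C=0$, Theorem 1 applies with every positive constant, and the value is again infinite.

Otherwise, the upper limit of the contribution from $H$ is at least $(1-\alpha\omega)C$, by (2). Theorem 1 bounds the *lower* limit of the contribution from $J$, so the two bounds may be added. The value is at least

$$(1-\alpha\omega)C+\frac{\alpha(1-\omega)^2S^2\big(\gamma-\phi(2\omega)\big)}{4C}. \tag{12}$$

By the arithmetic–geometric mean inequality, this is at least $(1-O(\phi(2\omega)))\sqrt{\alpha\gamma}\,S$.

**Upper bound** Use Corollary 1 with $\theta=\omega^{-1/4}$ and

$$w_j=\tfrac12\sqrt{\alpha\gamma P_j}\quad(j\in J),\qquad w_h=|H|^{-1/2}\quad(h\in H).$$

Then $Z\le\frac12\sqrt{\alpha\gamma}\,S$, and both $w_H$ and $Z_0$ are at most $2\sqrt\omega\,S$. Also $\alpha P_j\gamma/(4w_j)=w_j$ and $P(J)\le\omega$. The value is therefore at most

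$$\max_{h\in H}\rho_h+\sum_{j\in J}\alpha P_j\rho_j\le\Big(2+\frac7\theta\Big)Z+5Z_0+8\alpha\omega\theta^3(1+Z+Z_0+w_H).$$

Since $S\ge1$, this is at most $(1+O(\omega^{1/4}))\sqrt{\alpha\gamma}\,S$. □

Rosin's bound is linear in $\alpha$, and his policy does not need to know $\alpha$. These two facts are linked. By (12), the values of a single policy at $1$ and at $\alpha$ have product at least $(\gamma/4-o(1))\alpha S^2$ as $\omega\to0$. A policy with value $O(S)$ for exact probabilities must therefore pay a factor linear in $\alpha$.

### 3.3 Slower growth for the preferred arm

Theorems 4 and 5 need many arms. If regret to the preferred arm must grow as a smaller power of $n$, we obtain an exact threshold for every $K$, including $K=2$.

**Theorem 6** *Fix $K\ge2$, $0<a<\frac12$ and $C_1,\dots,C_K>0$. Consider the requirement*

$$\bar R_1(n)\le(C_1+o(1))\,n^a,\qquad\bar R_j(n)\le(C_j+o(1))\,n^{1-a}\quad(j\ge2).$$

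*Some policy meets it if $C_1>\kappa_a\sum_{j\ge2}1/C_j$. No policy meets it if $C_1<\kappa_a\sum_{j\ge2}1/C_j$.*

*Proof* Let $\Sigma=\sum_{j\ge2}1/C_j$. Suppose a policy meets the requirement. Apply Theorem 1 with $J=\{2,\dots,K\}$, $C=C_1$ and $q_j=1/(C_j\Sigma)$. This gives $1/\Sigma=\sum_jq_j^2C_j\ge\kappa_a/C_1$.

Conversely, suppose $C_1>\kappa_a\Sigma$. Choose $\theta\ge2$ large enough that

$$\kappa'=\frac{\theta\kappa_a}{\theta-1}+\frac1{4\theta}$$

satisfies $\kappa'\Sigma\le C_1$. Choose $g$ with $\frac12<g<1-a$. Use RPUCT with $H=\{1\}$ and

$$b_1(t)=\Lambda(t)=t^g,\qquad b_j(t)=\kappa't^a/C_j\quad(j\ge2).$$

Lemma 1(iii) gives $U=O(1)$ and $T=O(n^g)=o(n^{1-a})$. So (8) and Lemma 1(ii) give the required bound for each $j\ge2$.

For arm 1, note that $B(t)=\sum_{j\ge2}b_j(t)\le C_1t^a$. Apply (7) with $\eta=n^{a-1/2}/\log n$, so that $\eta\sqrt n=o(n^a)$. The inequality $\theta B(t)>\eta\Lambda(t)$ requires

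$$t^{g-a}<\theta C_1n^{1/2-a}\log n,$$

which forces $t=o(n)$. The maximum in (7) is therefore $o(n^a)$ as well. □

## 4 Examples

**One preferred arm** Let $M_1=\frac12$, and divide the remaining weight equally. Then $\nu=2/(K-1)$. As $K\to\infty$, the optimal factor in front of $\sqrt n/M_*$ tends to $\sqrt\gamma/4=0.1365\ldots$. The corresponding factor in [9] is $17\sqrt{\log n}$.

**Zipf distributions** Let $P_j$ be proportional to $j^{-s}$, with $1\le s\le2$ fixed. For every $k$,

$$\omega\le\sum_{j>k}P_j+\sum_{j\le k}M_j .$$

Take $k=\lfloor K/\log K\rfloor$ if $s=1$, and $k=\lfloor\log K\rfloor$ otherwise. Both sums tend to 0 as $K\to\infty$. Thus $v_1(\boldsymbol P)/S\to\sqrt\gamma=0.5462\ldots$.

**Product distributions** Let the arms be sequences of $d$ moves, and let $\boldsymbol P$ be the $d$-fold product of a fixed nonuniform distribution $\boldsymbol p$ with positive entries. Then $\boldsymbol M$ is the $d$-fold product of the normalized square root $\boldsymbol m$ of $\boldsymbol p$, and $\boldsymbol m\ne\boldsymbol p$. Hence

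$$\omega\le\sum_i\sqrt{P_iM_i}=\Big(\sum_u\sqrt{p_um_u}\Big)^d\to0 .$$

Again $v_1(\boldsymbol P)/S\to\sqrt\gamma$, now exponentially fast in $d$.

## 5 Discussion

We have determined how far the $1/M_*$ bound and the $\sum_i\sqrt{P_i}$ bound of [9] can be improved for long episodes and skewed predictors. A single constant $\gamma$ governs both. The analysis also gives a reason for the shape of the AlphaZero bonus: the probability $e^{-8\epsilon b}$ in Lemma 1 matches the one that change of measure imposes on every policy.

The hidden episode length affects the answer. An agent told $n$ could use the constant schedules $b_i\equiv w_i\sqrt n$ in Theorem 3, with $\Lambda$ likewise held at its final value. Then $\Psi_n(b_i)\le(1+o(1))\sqrt n/(8ew_i)$. The upper bounds of Theorems 4 and 5 would follow with $\gamma$ replaced by the smaller number $1/(2e)=0.1839\ldots$.

Our exact constants do not cover short episodes, for which we have only the finite-$n$ bounds of Theorems 2(a) and 3. They also do not cover nearly uniform predictors, where the problem includes finding the minimax constant of the ordinary $K$-armed bandit. We have made no attempt to optimize the error terms.

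An open question is whether reinvestment is necessary. Plain PUCT attains the constant of Theorem 4 when at most one arm beats the preferred arm, but we have not determined its exact worst-case constant over all episodes.
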